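# The Optimal Rate of Masked Training: Lower Bounds for Gradient-Dependent Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked training methods use only $k$ of the $d$ entries of each stochastic gradient. They often select these entries after inspecting the gradient, and they may evaluate it at perturbed parameters. Existing lower bounds for smooth non-convex objectives do not cover such selection. We determine the optimal number of steps up to absolute constants, for all randomized methods and already in polylogarithmic dimension. For rules that rank the coordinates of the current gradient, such as Top-$k$, it equals the partial SGD rate of Mohtashami, Jaggi and Stich at $q^2=d/k$. Allowing arbitrary masks in arbitrary bases saves a factor of order $\log(ed/k)$, and no more. Storing the discarded entries makes the costs of masking and of noise add, whereas without such storage they must multiply.

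## 1 Introduction

Many training methods save computation or communication by discarding most of the gradient. Mohtashami et al. (2022) study them through *partial SGD*, which evaluates a stochastic gradient at perturbed parameters and applies a binary mask to it. For an $L$-smooth loss with initial gap $F_0$, they show that

$$
\mathcal O\!\left(\frac{q^4\sigma^2}{\epsilon^2}+\frac{q^2(M+1)}{\epsilon}\right)LF_0 \tag{1}
$$

steps bring the average squared gradient norm below $\epsilon$. Here $M$ and $\sigma^2$ bound the noise on each mask, and $q$ measures how much of the gradient is lost to masking and perturbation. Their criteria for a small $q$ recommend keeping the $k$ largest entries, as in meProp (Sun et al., 2017). Applied to the exact gradient, this guarantees $q^2\le d/k$.

We ask how far (1) can be improved by the best choice of masks and perturbations. There are two obstacles to a lower bound. First, a Top-$k$ mask depends on all $d$ entries, so the mask itself carries information. Second, the retained entries are exact real numbers, so counting bits does not suffice.

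Table 1 gives the answer. Its upper left entry is (1) with $q^2=d/k$.

| Masking rule | Discarded entries are lost | Discarded entries may be stored |
|---|---|---|
| Ranks coordinates (Top-$k$, random masks) | $\rho\,\nu$ | $\rho+\nu$ |
| Any mask, in any basis | $\dfrac{\rho\,\nu}{\log(e\rho)}$ | $\dfrac{\rho}{\log(e\rho)}+\nu$ |

*Table 1: Optimal number of steps in units of $LF_0/\epsilon$, up to absolute constants. Here $\rho=d/k$ and $\nu=1+M+\rho\sigma^2/\epsilon$.*

**Contributions**

- We prove the four lower bounds of Table 1 for every $1\le k\le d$ and every randomized method in each class. To our knowledge, even the noiseless bound for Top-$k$ is new.
- We match all four with a scheme built from standard ingredients.
- As a by-product, we prove the randomized lower bound for gradient projections left open by Peng et al. (2026).

## 2 Related Work

Carmon et al. (2020) and Arjevani et al. (2023) settle the unmasked problem in high dimension. We borrow from them the idea of revealing hidden vectors in sequence, and that of an oracle which is informative only with small probability.

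Lower bounds under compression are due to Huang et al. (2022) and Tyurin (2026), among others. The former take the worst compressor in a class, and their witness is a random sparsifier. The latter assumes that the retained indices do not depend on the objective. These arguments rely on the mask missing the next coordinate of a chain, which a rule that inspects the gradient can select at once. Bounds for the best quantizer are known in convex stochastic optimization (Mayekar and Tyagi, 2020; Acharya et al., 2021), where messages have finitely many bits.

The closest results with exact real replies concern zeroth-order methods. Xia and Yuan (2026) prove that $\Omega(dLF_0/\epsilon)$ function values are needed when $d\gtrsim (LF_0/\epsilon)\log(LF_0/\epsilon)$. Peng et al. (2026) also allow gradient projections, chosen before the gradient is seen. They obtain this bound for deterministic methods and leave the randomized case open.

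For unmasked exact gradients, Zhou et al. (2026) and Ou et al. (2026) obtain hard functions in fixed dimension by nesting random paths at several scales. Our function is also recursive, and it reuses coordinates in the manner of Bennett (1989). It has the additional property that progress repeatedly requires learning a dense vector of dimension $\Omega(d)$. Our treatment of Top-$k$ adapts the idea of sample compression (Littlestone and Warmuth, 1986).

The upper bounds use random rotations (Suresh et al., 2017; Vargaftik et al., 2021), the advantage of Top-$k$ on Gaussian vectors (Beznosikov et al., 2023), and repeated compression of a mini-batch (Huang et al., 2022). It is known that error feedback removes the compression ratio from the leading noise term (Stich and Karimireddy, 2020). We show that some storage of discarded entries is necessary for this.

## 3 Complexity Analysis

### 3.1 Masked Methods

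A method has a random seed and a transcript, which is initially empty. We call an object *known* if it is determined by the seed and the current transcript. All maps are assumed measurable, and computation is unrestricted.

> **Algorithm 1: Masked method**
>
> For $t=1,\dots,N$:
> 1. Choose a known point $x_t\in\mathbb R^d$.
> 2. Draw a stochastic gradient $g_t$ at $x_t$.
> 3. Form a buffer $v_t\in\mathbb R^d$ and a mask $p_t\in\{0,1\}^d$ with $k$ ones.
> 4. Append $(p_t,\;p_t\odot v_t)$ to the transcript.
>
> Output a known point $x_{N+1}$.

The point $x_t$ stands for the perturbed parameters. We consider two kinds of rules for line 3.

1. **Coordinatewise.** For each coordinate $r$, both $v_{t,r}$ and a real score are known functions of $(g_{1,r},\dots,g_{t,r})$. These functions may be nonlinear and may depend on $r$. The mask keeps the $k$ highest scores, with ties broken by index.
2. **Free.** The buffer is a known affine function of $(g_1,\dots,g_t)$. The mask is an arbitrary known function of $(g_1,\dots,g_t)$.

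A method of either kind is **memoryless** if line 3 reads no gradient other than $g_t$. It may still use the whole transcript.

### 3.2 Assumptions & Definitions

We use the assumptions behind (1), for the family of all masks with $k$ ones.

**Assumption 1 (smoothness and gap).** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(0)-\inf f\le F_0$.

**Assumption 2 (noise on masks).** Each call returns $g(x)=\nabla f(x)+\xi(x)$ with fresh zero-mean noise. For every $x$ and every mask $p$ with $k$ ones,
$$\mathbb E\|p\odot\xi(x)\|^2\le M\|p\odot\nabla f(x)\|^2+\sigma^2 .$$

Let $\rho=d/k$ and $\nu=1+M+\rho\sigma^2/\epsilon$. For each of the four classes of methods, define

$$
\kappa=\begin{cases}\rho&\text{coordinatewise,}\\ \rho/\log(e\rho)&\text{free,}\end{cases}
\qquad
N^\star=\frac{LF_0}{\epsilon}\cdot\begin{cases}\kappa\nu&\text{memoryless,}\\ \kappa+\nu&\text{with memory.}\end{cases}
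$$

Logarithms are natural, so $\kappa\ge1$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 3.3 Main Result

**Theorem 1.** *There are absolute constants $c,C$ such that the following holds for each of the four classes. Let $1\le k\le d$, $M,\sigma\ge0$, $LF_0/\epsilon\ge C$ and $d\ge C\log^2N^\star$. For every method in the class with $N\le cN^\star$, there is an instance satisfying Assumptions 1–2 on which, with probability at least $1/2$,*
$$\|\nabla f(x_t)\|^2\ge4\epsilon\qquad\text{for all }t\le N+1 .$$
*In particular, $\mathbb E\|\nabla f(x_{N+1})\|^2\ge2\epsilon$.*

The proof is in Appendix A. The hard function forces the method to approximate $\Theta(LF_0/\epsilon)$ dense random vectors, one after another. Each of them remains hidden after $cd$ exact linear measurements and $d$ bits of advice.

Describing one mask takes about $k\log(e\rho)$ bits, which explains the free rate. For a coordinatewise rule it suffices to describe the *union* of the masks, because deleting coordinates that are never selected changes no selection. The union takes only $d$ bits, so no logarithm is lost.

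**Corollary 2.** *If $M=\sigma=0$, Theorem 1 remains true when each step also reveals $f(x_t)$. For free methods whose masks are known before the gradient is drawn, it then holds with $\kappa=\rho$.*

*In particular, suppose that a call returns $(f(x),V^\top\nabla f(x))$ for a chosen matrix $V$, at cost $1+\operatorname{rank}V$. If $LF_0/\epsilon\ge C$ and $d\ge C\log^2(dLF_0/\epsilon)$, every randomized method that reaches $\|\nabla f\|^2\le\epsilon$ with probability $2/3$ on all instances has worst-case cost $\Omega(dLF_0/\epsilon)$.*

The proof is in Appendix B. We now discuss consequences for specific methods.

**meProp.** Top-$k$ applied to the gradient is coordinatewise and memoryless. Without noise it attains (1) with $q^2=\rho$, so it is optimal among coordinatewise methods, including those with memory or line search. Random masks attain the same order (Section 3.4). Greedy selection therefore gains at most a constant factor in the worst case.

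**Dropout and model-parallel training.** Zeroing the weights outside a sub-network is a known perturbation, and so is an extragradient look-ahead computed from masked gradients. In independent subnet training, each local step of each worker is one step of Algorithm 1. Theorem 1 thus applies to every schedule of local steps and repartitioning.

**Error feedback.** Accumulating the discarded entries is a coordinatewise rule with memory. In contrast, momentum or any other state computed from gradients that were already masked is a function of the transcript. Methods of the second kind are memoryless, and with coordinatewise masks they cannot avoid the term $\rho^2\sigma^2LF_0/\epsilon^2$.

**Remark (masks that use the exact gradient).** Partial SGD also permits masks computed from $\nabla f$ in the presence of noise, which Algorithm 1 does not. As a guarantee in terms of $q$, the bound (1) is tight there too.

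To see this, fix $q\ge2$. Apply Theorem 1 with $k=d$, accuracy $\epsilon/q^2$ and gap $F_0/2$ to plain SGD with any stepsize at most $1/L$. Add a noiseless coordinate $y$ with loss $\frac L2(y-\sqrt{2\epsilon}/L)^2$, started at $0$. Mask out $y$ exactly when the squared gradient norm in the other coordinates is at least $4\epsilon/q^2$. Masking then reduces the squared gradient norm by a factor of at most $1+q^2/2\le q^2$. With probability at least $1/2$, the coordinate $y$ stays frozen for a number of steps of order (1), and meanwhile the squared gradient norm exceeds $2\epsilon$.

### 3.4 A Matching Training Scheme

For coordinatewise methods, let $\mathcal C(v)=p\odot v$ with a uniformly random mask $p$. For free methods, let $\mathcal C(v)=O^\top\mathrm{Top}_k(Ov)$ with a Haar-distributed orthogonal matrix $O$ drawn from the seed. In both cases put $\delta=\mathbb E\|\mathcal C(v)\|^2$ for a unit vector $v$.

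> **Algorithm 2: Accumulate, then mask**
>
> Start at $x=0$ and repeat:
> 1. Average $m_1$ stochastic gradients at $x$ to obtain $\bar g$.
> 2. Average $m_2$ independent copies of $\mathcal C(\bar g)/\delta$ to obtain $\hat g$.
> 3. Set $x\leftarrow x-\gamma\hat g$.
>
> Output the starting point of a uniformly random iteration.

One iteration takes $m_1+m_2-1$ steps of Algorithm 1. The scheme is memoryless when $m_1=m_2=1$.

**Theorem 3.** *Let Assumptions 1–2 hold and $LF_0/\epsilon\ge1$. For each of the four classes, a version of Algorithm 2 in that class achieves $\mathbb E\|\nabla f(x_{N+1})\|^2\le\epsilon$ with $N\le CN^\star$.*

The proof is in Appendix C. Without noise, neither greedy selection (Theorem 1) nor a change of basis (Corollary 2) improves on the factor $\rho$ by itself. Their combination gains $\log(e\rho)$.

## 4 Future Work

Our constants are large, and we have not optimized them or the condition on $d$. We also leave open the optimal rate when the retained values are noisy but the Top-$k$ positions of the exact gradient are supplied. Finally, the hard functions are general smooth losses. It would be useful to know which properties of network losses let greedy masks do better.

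## 5 Conclusion

We determined the optimal cost of training with $k$ gradient entries per step for four classes of masking rules. The partial SGD rate at $q^2=d/k$ is optimal for memoryless rules that rank coordinates. Free masks save a logarithmic factor, and storing discarded entries turns the product of the masking and noise costs into their sum.

## A Proof of Theorem 1

### A.1 Keys

On $\mathbb R^n$ define the smooth convex function
$$D(y)=\frac1n\sum_{r=1}^n\sqrt{1+ny_r^2}.$$
It satisfies $D(0)=1$ and $\|y\|_1/\sqrt n\le D(y)\le\sqrt{1+\|y\|^2}$. The derivative $\partial_rD(y)$ has the sign of $y_r$ and magnitude at most $1/\sqrt n$. Also $\|\nabla^2D\|\le1$.

A *key* is a uniformly random vector $u\in[-A/\sqrt n,A/\sqrt n]^n$. A point $w$ *hits* $u$ if $D(w-u)\le6$. The first lemma fixes $A$.

**Lemma 4.** *There is an absolute constant $A$ such that, for every $n$, any deterministic procedure that adaptively measures at most $n/2$ linear functionals of $u$ outputs a point hitting $u$ with probability at most $e^{-16n}$.*

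*Proof.* The density of $u$ is at most $3^n$ times that of $\mathcal N(0,A^2I/n)$. Extend the procedure arbitrarily to all $u\in\mathbb R^n$ and consider the Gaussian law.

We may take the measured functionals to be orthonormal. Conditionally on the answers, the output $w$ is fixed and $u=\mu+(A/\sqrt n)\Pi_UZ$. Here $\mu$ is fixed, $\Pi_U$ projects onto a fixed subspace $U$ of dimension at least $n/2$, and $Z$ is standard Gaussian.

Suppose that $y=w-u$ has $D(y)\le6$, so that $\|y\|_1\le6\sqrt n$. Then $I=\{r:|y_r|>24/\sqrt n\}$ has at most $n/4$ elements, and $\sum_{r\notin I}y_r^2\le144$.

For a fixed set $I$ with $|I|\le n/4$, let $U_I$ consist of the vectors of $U$ that vanish on $I$. Then $\dim U_I\ge n/4$, and the previous bound implies $\|\Pi_{U_I}y\|^2\le144$. Markov's inequality and the scalar bound $\mathbb Ee^{-(a-sZ_1)^2}\le(1+2s^2)^{-1/2}$ give
$$\Pr\big[\|\Pi_{U_I}y\|^2\le144\big]\le e^n\,\mathbb Ee^{-n\|\Pi_{U_I}y\|^2/144}\le e^n(1+A^2/72)^{-n/8}.$$
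There are at most $2^n$ sets $I$. Under the uniform law, the hitting probability is thus at most $(6e)^n(1+A^2/72)^{-n/8}$. This is at most $e^{-16n}$ for large $A$. ∎

Fix smooth functions $\varphi,\chi,\omega:\mathbb R\to\mathbb R$ with compactly supported derivatives such that:

- $\varphi(s)=s$ on $[-2,2]$, $0\le\varphi'\le1$ and $|\varphi|\le3$;
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,4]$ and equals $0$ on $[5,\infty)$;
- $\omega$ is nonnegative and nondecreasing, $\omega'\ge(A+1)^2$ on $[4,5]$, and $\omega$ equals a constant $\bar\omega$ on $[6,\infty)$.

Let $\Phi(w)_r=\frac A{\sqrt n}\varphi(\sqrt n\,w_r/A)$. The *drive*, *gate* and *well* of a key are
$$\Lambda_u(w)=3A^2+\langle u,\Phi(w)\rangle,\qquad \Gamma_u(w)=\chi(D(w-u)),\qquad W_u(w)=\omega(D(w-u)).$$
They take values in $[0,6A^2]$, $[0,1]$ and $[0,\bar\omega]$, respectively. By the chain rule, each such function $\psi$ satisfies
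$$\|\nabla\psi\|_\infty\le C/\sqrt n,\qquad\|\nabla\psi\|\le C,\qquad\|\nabla^2\psi\|\le C. \tag{2}$$
Moreover $\|\nabla\Lambda_u\|\le A$. Near any point that does not hit $u$, we have $\Gamma_u=0$ and $W_u=\bar\omega$.

**Lemma 5.** *If $D(w-u)\ge4$, then $\|w-\eta\nabla\Lambda_u(w)+\lambda\nabla D(w-u)\|\ge1$ in each of two cases:*

*(i) $\eta=1$ and $\lambda\ge0$;*

*(ii) $\eta\in[0,1]$ and $\lambda\ge(A+1)^2$.*

*Proof.* Let $y=w-u$. If $|w_r|\le2A/\sqrt n$, the $r$-th entry of $w-\nabla\Lambda_u(w)$ equals $y_r$. Otherwise $|u_r|\le|w_r|/2$, so this entry has the sign of $y_r$ and magnitude at least $|w_r|/2\ge|y_r|/3$.

Since $\partial_rD(y)$ has the same sign, for $\eta=1$ the norm in question is at least $\|y/3+\lambda\nabla D(y)\|\ge\|y\|/3$. As $D(y)\ge4$ implies $\|y\|^2\ge15$, this proves (i).

For (ii), convexity gives
$$\|y/3+\lambda\nabla D(y)\|^2\ge\tfrac43\lambda\langle y,\nabla D(y)\rangle\ge\tfrac43\lambda\,(D(y)-1)\ge4(A+1)^2 .$$
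Changing $\eta$ within $[0,1]$ moves the vector by at most $A$. ∎

### A.2 The Hard Function

Let $T=2^m$ and $J=2m+1$, and assume $d\ge4(J+1)$. We use disjoint blocks of coordinates $z_0,\dots,z_J$ with scales and sizes
$$R_j=(4/3)^j,\qquad n_j=\Big\lceil\frac d{8R_j}+\frac d{4(J+1)}\Big\rceil .$$
The sizes sum to at most $d/2+d/4+J+1\le d$. Any remaining coordinates are unused.

For a key $u$ in block $j$, put $w=z_j/R_j$ and
$$\Lambda=R_j\Lambda_u(w),\qquad\Gamma=\Gamma_u(w),\qquad W=R_jW_u(w).$$
A point of $\mathbb R^d$ hits this key if $w$ does. Let $Q_j=\sum_{l\le j}\|z_l\|^2/(2R_l)$.

A *level-$j$ task* consists of an ordered list of independent keys and two functions of $(z_0,\dots,z_j)$: a cost $E_j\in[0,G_j]$ and an exit signal $b_j\in[0,1]$. In each case below, $\Lambda,\Gamma,W$ belong to a new key in block $j$.

- **Level $0$.** Set $E_0=6A^2-\Lambda$, $b_0=\Gamma$ and $G_0=6A^2$.
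- **Odd $j$.** Take a level-$(j-1)$ task $(E,b)$ and append the new key to its list. Set
$$E_j=E+6A^2R_j-b\Lambda,\qquad b_j=\Gamma,\qquad G_j=G_{j-1}+6A^2R_j.$$
- **Even $j\ge2$.** Take two independent level-$(j-1)$ tasks $(E,b)$ and $(E',b')$ on the same blocks. List the keys of the first, then the new key, then the keys of the second. With $X=E+G_{j-1}+6A^2R_j-b\Lambda$, set
$$E_j=(1-\Gamma)X+\Gamma E'+W,\qquad b_j=\Gamma b',\qquad G_j=2G_{j-1}+(6A^2+\bar\omega)R_j .$$
Note that $X\ge G_{j-1}\ge E'$.

At an even level, finishing the first task pulls $z_j$ toward the new key, and arriving there replaces the first task by the second. Odd levels pass the exit signal to a coarser scale, which keeps the Hessian bounded.

Define $F=Q_J+E_J$. Its keys $u_1,\dots,u_K$ number $K=4T-2$. Exactly $T$ of them lie in block $0$, and we call these *main keys*.

To isolate the main keys, set $P_1=E_1$. For odd $j\ge3$ set $P_j=P_{j-1}$. For even $j\ge 2$ set $P_j=(1-\Gamma)P_{j-1}+\Gamma P'_{j-1}$, using the two subtasks. Let $P=P_J$.

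For $1\le i\le K+1$, obtain $F^{[i]}$ and $P^{[i]}$ from $F$ and $P$ as follows. For every key of index at least $i$, replace its gate by $0$ and its well by the constant $R_j\bar\omega$, where $j$ is its block.

**Lemma 6.** *There is an absolute constant $\beta\ge1$ such that, for all values of the keys:*

*(a) $F\ge0$, $F(0)\le\beta T$ and $\|\nabla^2F\|\le\beta$.*

*(b) If $\|\nabla F(z)\|<1$, then $z$ hits $u_K$.*

*(c) $\|\nabla P\|_\infty\le\beta/\sqrt d$, and $F^{[i]}-P^{[i]}$ involves no main key.*

*(d) If $z$ hits no key of index at least $i$, then $F=F^{[i]}$ and $P=P^{[i]}$ near $z$. The functions $F^{[i]}$ and $P^{[i]}$ involve no key of index above $i$. If $u_i$ is a main key, each of them has the form*
$$a(z)-\pi(z)\,\langle u_i,\Phi(z_0)\rangle, \tag{3}$$
*where the smooth functions $a$ and $\pi$ are determined by $u_1,\dots,u_{i-1}$.*

*Proof.* (a) From one level to the next, $G_j/2^{\lfloor j/2\rfloor}$ grows by at most $CR_j2^{-j/2}$. These increments are summable because $4/3<\sqrt2$. Hence $G_j\le C2^{j/2}$, which gives $F(0)\le CT$.

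Each $b_j$ is a product of at most two gates, at scales $R_j$ and $R_{j-1}$. By (2), $\|\nabla b_j\|\le C/R_j$ and $\|\nabla^2b_j\|\le C/R_j^2$. The same bounds hold for the gate $\Gamma$ of level $j$. It follows that the terms $b\Lambda$ and $W$ of level $j$ have gradients bounded by $C$ and Hessians bounded by $C/R_j$.

Let $\ell_j$ and $H_j$ be the suprema of $\|\nabla E_j\|$ and $\|\nabla^2E_j\|$ over all points and keys. In the product rule for $(1-\Gamma)X+\Gamma E'$, the terms that do not differentiate $\Gamma$ form a convex combination. Also $0\le X-E'\le C2^{j/2}$. For either parity of $j$ we therefore have
$$\ell_j\le\ell_{j-1}+C\frac{2^{j/2}}{R_j},\qquad H_j\le H_{j-1}+C\frac{\ell_{j-1}+1}{R_j}+C\frac{2^{j/2}}{R_j^2}.$$
The first recursion gives $\ell_j\le C2^{j/2}/R_j$. Hence $H_j-H_{j-1}\le C(9\sqrt2/16)^j$, which is summable. Finally, $\|\nabla^2Q_J\|\le1$.

(b) We prove by induction that, for every constant $Y\ge0$,
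$$b_j<1\quad\Longrightarrow\quad\|\nabla(Q_j+E_j-Yb_j)\|\ge1. \tag{4}$$
Taking $j=J$ and $Y=0$ gives the claim, since $b_J$ is the gate of $u_K$. For $j=0$, (4) is Lemma 5(i) with $\lambda=-Y\chi'$.

Let $j$ be odd. If $b<1$, differentiate in the lower blocks and use the induction hypothesis with the constant $\Lambda(z_j)\ge0$. If $b=1$, differentiate in $z_j$ and use Lemma 5(i) with $\lambda=-Y\chi'/R_j$. The lemma applies because $\Gamma<1$ implies $D(w-u)>4$.

Let $j$ be even. There are three cases.

- If $\Gamma=0$, then $\nabla\Gamma=0$. The argument for odd $j$ applies, with $\lambda=\omega'$ when $b=1$.
- If $\Gamma=1$, then $b'<1$. Differentiate in the lower blocks and use the hypothesis for $(E',b')$.
- If $0<\Gamma<1$, then $4<D(w-u)<5$. The gradient in $z_j$ is the vector of Lemma 5(ii), with $\eta=(1-\Gamma)b$ and
$$\lambda=\omega'-\chi'\cdot(X-E'+Yb')/R_j\ge(A+1)^2 .$$

(c) We have $0\le P_j\le G_1$ for all $j\ge1$. Since $n_0,n_1\ge3d/32$, (2) gives $\|\nabla P_1\|_\infty\le C/\sqrt d$. At an even level, the partial derivatives in the lower blocks are convex combinations of earlier ones. Those in $z_j$ are at most $CG_1/(R_j\sqrt{n_j})\le C/\sqrt d$ in magnitude. So the bound does not accumulate over levels.

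For the second claim, $E_1-P_1=0$, and no $b_j$ with $j\ge1$ involves a main key. By induction, neither does $E_j-P_j$. The same induction applies after the replacements.

(d) The first statement holds because the gate and well of a key are constant near any point that does not hit it.

Next, $b_j$ always has the gate of the last key of its task as a factor. At each level $j\ge1$, the new drive is multiplied by $b$. At even levels, the entire second task is multiplied by the new gate. By induction, for every $l\ge2$, each occurrence of the drive of $u_l$ in $F$ or $P$ is multiplied by the gate of $u_{l-1}$.

The replacements therefore remove all keys after $u_i$, and $u_i$ survives only through its drive. The drive of a main key occurs once, multiplied by factors of the form $\Gamma$ or $1-\Gamma$. This gives (3). ∎

### A.3 The Lower Bound

**The instance.** Let $T$ be the largest power of two with $4\beta^2T\le LF_0/\epsilon$. Then $LF_0/(8\beta^2\epsilon)\le T\le N^\star$. Hence $J+1\le C\log N^\star$, and the assumption on $d$ gives $d\ge4(J+1)$. Set
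$$f(x)=\frac{4\beta\epsilon}{L}F(z),\qquad z=\frac{Lx}{2\beta\sqrt\epsilon}.$$
Then $\nabla f(x)=2\sqrt\epsilon\,\nabla F(z)$, and Assumption 1 holds by Lemma 6(a). We say that $x$ hits a key if $z$ does.

Each call uses an independent coin $B\sim\mathrm{Bernoulli}(\theta)$.

- If $M\ge\rho\sigma^2/\epsilon$, let $g=(B/\theta)\nabla f(x)$ with $1/\theta=1+M$.
- Otherwise, let $g=\nabla f(x)+(B/\theta-1)\,2\sqrt\epsilon\,\nabla P(z)$ with $1/\theta=1+\rho\sigma^2/(4\beta^2\epsilon)$.

Both oracles are unbiased. The first has variance $M\|p\odot\nabla f\|^2$ on a mask $p$. By Lemma 6(c), the second has variance at most $(1/\theta-1)\,4\epsilon\beta^2k/d=\sigma^2$. So Assumption 2 holds, and in both cases $1/\theta\ge\nu/(8\beta^2)$.

Fix the seed. We show that, over the keys and coins, some $x_t$ with $t\le N+1$ hits $u_K$ with probability at most $1/2$. Averaging over the seed then yields a fixed choice of keys with the same bound, and Lemma 6(b) proves the theorem.

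**An idealized run.** Keep a pointer $i$, initially $1$. At step $t\le N+1$, increase it by one if $i\le K$ and $x_t$ hits $u_i$. If $t\le N$, then answer the call using $F^{[i]},P^{[i]}$ in place of $F,P$, for the updated $i$.

Let $\mathcal B_1$ be the event that some $x_t$ hits a key whose index exceeds the pointer before step $t$. Fix $t$ and $l$. The coins and $u_1,\dots,u_{l-1}$ determine whether this pointer is below $l$, and if so they determine $x_t$. Lemma 4 with no measurements and a union bound give
$$\Pr[\mathcal B_1]\le4T(N+1)\,e^{-16\min_jn_j}.$$
Outside $\mathcal B_1$, Lemma 6(d) and induction on $t$ show that the idealized and real runs coincide. If in addition some $x_t$ hits $u_K$, the pointer reaches $K+1$.

**Each main key is expensive.** The *phase* of $u_i$ consists of the steps answered with pointer $i$. For a memoryless method, call a step in the phase of a main key *charged* if its coin is $1$. For a method with memory, call it charged if its coin, or an earlier coin in the same phase, is $1$.

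Let $h=\lfloor\kappa/32\rfloor$. Let $\mathcal B_2$ be the event that the pointer leaves some main key after at most $h$ charged steps of its phase. We claim that
$$\Pr[\mathcal B_2]\le T(N+1)\,e^{-d}. \tag{5}$$

Fix a main key $u=u_i$ and a time $t$. Condition on all coins and on $u_1,\dots,u_{i-1}$. This determines whether and when the pointer reaches $i$, and the whole run until then, while $u$ remains uniform. It also determines which steps before $t$ are charged if the phase lasts that long. We need only consider the case where there are at most $h$ such steps.

We construct at most $e^d$ procedures, each making at most $h(k+1)$ linear measurements of $u$. They have the property that, whenever the pointer equals $i$ before step $t$, at least one of them outputs $x_t$.

Each procedure replays the method. In an uncharged step the coin is $0$, so the gradient is $0$ or $2\sqrt\epsilon\,\nabla(F^{[i]}-P^{[i]})$. By Lemma 6(c, d), it can be computed from the query without $u$. For a method with memory, the uncharged steps of the phase precede the charged ones, so all earlier gradients are available too. Uncharged steps are thus replayed exactly and without measurements. Charged steps are handled as follows.

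*Free methods.* Guess the masks of the charged steps. There are at most $\binom dk^h\le e^{hk\log(e\rho)}\le e^d$ guesses. Given the replayed queries, (3) expresses every gradient so far, and hence the buffer, as an affine function of $u$ that the procedure can compute. Measure the $k$ entries selected by the guessed mask. For the correct guess, the replay is exact.

*Coordinatewise methods.* Guess a set $S\subseteq\{1,\dots,d\}$ with $|S|\le hk$. There are at most $2^d$ guesses. Measure the entries of $u$ at the coordinates of $S$ that lie in block $0$. In each charged step, also measure $\langle u,\Phi(z_0)\rangle$ at the current query.

Differentiating (3) shows that these measurements determine, on $S$, all gradients so far. Hence they determine the scores and buffer entries on $S$. Select the $k$ highest scores within $S$, with ties broken by index. If $|S|<k$, stop with an arbitrary output.

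Suppose that $S$ is the union of the true masks of the charged steps before $t$. In each such step, the true $k$ winners lie in $S$, so they also win within $S$. By induction over the steps, the replay is exact.

In both cases the number of measurements is at most $h(k+1)\le d/16\le n_0/2$. By Lemma 4, each procedure outputs a point hitting $u$ with probability at most $e^{-16n_0}\le e^{-2d}$. A union bound over procedures, main keys and times proves (5).

**Counting steps.** We have $T\le N^\star$, $N+1\le2N^\star$ and $\min_jn_j\ge d/(4(J+1))$. Thus
$$\Pr[\mathcal B_1\cup\mathcal B_2]\le10(N^\star)^2e^{-d/(4(J+1))}\le\tfrac14$$
when $d\ge C\log^2N^\star$ with $C$ large enough.

Outside these events, hitting $u_K$ requires at least $h+1\ge\kappa/32$ charged steps in each of the $T$ main phases. Recall that $T\ge LF_0/(8\beta^2\epsilon)$ and $\theta\le8\beta^2/\nu$. Let $N\le cN^\star$ with $c$ small enough.

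- For a memoryless method, at least $T\kappa/32$ of the $N$ coins must equal $1$. By Markov's inequality, this has probability at most $32\theta N/(T\kappa)\le1/4$.
- For a method with memory, we need $N\ge T\kappa/32$, and at least $T$ coins must equal $1$. If $\kappa\ge\nu$, the first condition fails. If $\kappa<\nu$, the second has probability at most $\theta N/T\le1/4$.

In all cases $u_K$ is hit with probability at most $1/2$. ∎

## B Proof of Corollary 2

For $M=\sigma=0$ we have $\theta=1$, so every step of a main phase is charged. Let the idealized run also return the rescaled value of $F^{[i]}$. Outside $\mathcal B_1$, it equals the true value by Lemma 6(d). By (3), the single measurement $\langle u,\Phi(z_0)\rangle$ determines it, and the budget $h(k+1)$ covers this measurement for both kinds of methods.

If the masks of a free method are known in advance, the replay has nothing to guess. The only remaining constraint on $h$ is $h(k+1)\le d/16$, so the proof works with $\kappa=\rho$.

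Finally, a call of cost $1+\operatorname{rank}V$ can be simulated by at most that many memoryless steps of this kind with $k=1$. In this case $N^\star=dLF_0/\epsilon$. ∎

## C Proof of Theorem 3

Both maps $\mathcal C$ satisfy
$$\mathbb E\,\mathcal C(v)=\delta v,\qquad\mathbb E\|\mathcal C(v)\|^2=\delta\|v\|^2,\qquad\delta\ge c/\kappa. \tag{6}$$
For a random mask this is immediate, with $\delta=k/d$.

For rotated Top-$k$, the law of $\mathcal C(v)$ is invariant under the orthogonal maps that fix $v$, so its mean is a multiple of $v$. The identity $\langle\mathcal C(v),v\rangle=\|\mathcal C(v)\|^2$ shows that the multiple is $\delta$. To bound $\delta$, let $Z$ be standard Gaussian in $\mathbb R^d$. Keeping the largest entry in each of $k$ disjoint groups of size $\lfloor\rho\rfloor$ gives
$$\delta=\frac1d\,\mathbb E\|\mathrm{Top}_k(Z)\|^2\ge\frac kd\,\mathbb E\max_{r\le\lfloor\rho\rfloor}Z_r^2\ge c\,\frac{\log(e\rho)}\rho ,$$
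by the standard estimate for Gaussian maxima.

Averaging Assumption 2 over all masks gives $\mathbb E\|\xi(x)\|^2\le M\|\nabla f(x)\|^2+\rho\sigma^2$. Together with (6), this yields $\mathbb E\hat g=\nabla f(x)$ and
$$\mathbb E\|\hat g\|^2\le\zeta\,\big(\|\nabla f(x)\|^2+\epsilon\big),\qquad \zeta=\Big(1+\frac{\nu}{m_1}\Big)\Big(1+\frac1{m_2\delta}\Big).$$
With $\gamma=1/(2L\zeta)$, smoothness gives
$$\mathbb Ef(x-\gamma\hat g)\le f(x)-\tfrac{3\gamma}4\|\nabla f(x)\|^2+\tfrac{\gamma\epsilon}4 .$$
Summing over $\lceil4\zeta LF_0/\epsilon\rceil$ iterations shows that the average expected squared gradient norm is at most $2\epsilon/3+\epsilon/3=\epsilon$.

For memoryless methods take $m_1=m_2=1$. Then $\zeta\le C\kappa\nu$, and each iteration is one step. With memory take $m_1=\lceil\nu\rceil$ and $m_2=\lceil1/\delta\rceil$. Then $\zeta\le4$, and each iteration takes at most $C(\kappa+\nu)$ steps. In both cases $N\le CN^\star$. ∎
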